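# Linear Systems with Prescribed Row Types Are Either Horn in Disguise or as Hard as Any Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the classes of linear systems obtained by prescribing the left-hand sides that inequalities may have. Variables are vectors of a fixed dimension, their coefficient vectors have finitely many directions, terms may be omitted, and right-hand sides are arbitrary. A combinatorial condition splits these classes in two. If it fails, general linear programming (LP) reduces to feasibility in the class in nearly linear time, and every rational polytope has a formulation of nearly linear size in the class. If it holds, feasibility reduces in linear time to Horn systems, which have at most one positive coefficient per inequality. In that case an explicit $n$-dimensional polytope with $O(n^2)$ facets needs formulations of size $2^{n^{\Omega(1)}}$. This bound is unconditional and allows arbitrary affine maps and approximation within a factor $n^{1/3}$. We also obtain a dichotomy, nearly linear versus exponential size, for sets of optimal solutions. For scalar variables, the only classes whose optimal sets cannot express general LP compactly are those with at most two variables per inequality.

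**Key words.** linear programming, dichotomy, nearly linear-time reduction, Horn system, two variables per inequality, extension complexity

**AMS subject classifications.** 52B12, 68Q17, 90C05, 90C60

## 1. Introduction

Some linear programs have specialized algorithms because of the shape of their constraints. Familiar examples are systems with two variables per inequality, and *Horn systems*, in which each inequality $a^Tx\ge b$ has at most one positive coefficient [7]. The latter include the usual programs for shortest paths and Markov decision processes. Other shapes look equally simple but give no advantage. Průša and Werner [15] reduced general LP in nearly linear time to the LP relaxations of set cover, facility location, and several other problems. Ding, Kyng, and Zhang [8], sharpening a reduction of Itai [13], obtained a similar result for two-commodity flow.

These results treat one problem at a time. In [15, sections 7.2–7.4], Průša and Werner ask which relaxations escape their reductions, and why some encode LP in their feasible sets while others do so only in their optimal sets. They also propose to study extended formulations restricted to a given family. A negative answer for any family must take size into account, because every polytope is an affine image of a simplex $0\le x_1\le\dots\le x_N\le1$.

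We answer these questions for classes defined by row types with arbitrary right-hand sides (see section 2.1). We call such a class *tame* if an associated Boolean formula is q-Horn, and prove the following.

1. If a class is not tame, LP reduces in nearly linear time to its feasibility problem.
2. If a class is tame, its feasibility problem reduces in linear time to that of Horn systems.
3. Tame systems need exponential size to express a certain polytope with $O(n^2)$ facets as an affine image, even approximately.
4. For optimal sets, the same gap in size occurs. The dividing condition is tameness of the class together with its reversed inequalities.

The third result is the main technical contribution. It shows that the two sides of the classification differ under reductions with affine solution maps, with no complexity assumption.

The classification is modeled on Schaefer's theorem [16]. Earlier dichotomies for linear constraints, such as [3], separate polynomial time from NP-hardness, and all convex systems fall on one side. The q-Horn formulas are due to Boros, Crama, and Hammer [4]. Kimura and Makino [14] used the corresponding condition to classify integer systems by sign patterns. Lower bounds on unrestricted extension complexity, such as [10], cannot give the third result, since our polytope has few facets. The closest result we know is that of Fiorini and Pashkovich [11] on formulations by uncapacitated flows. We know of no earlier superpolynomial bound of this kind for Horn systems or for two variables per inequality.

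## 2. Overview

We state the ingredients here and derive the main results from them. Their proofs occupy sections 3–6.

### 2.1. Assumptions

Algorithms run on a RAM with sparse encoding of instances, as in [15]. *Nearly linear* means linear up to polylogarithmic factors.

Fix a finite set $D\subseteq\mathbb Q^d\setminus\{0\}$ of *directions*, none a positive multiple of another. A *row type* is a sequence $(c_1a_1,\dots,c_ka_k)$ with $a_i\in D$ and rational $c_i>0$. A *class* $\Gamma$ is a nonempty, possibly infinite set of row types. We assume that every direction occurs in $\Gamma$. A *$\Gamma$-system* has variables $x_v\in\mathbb R^d$ and inequalities

$$\sum_{i\in I}c_i\langle a_i,x_{v_i}\rangle\ge b, \tag{1}$$

where $(c_1a_1,\dots,c_ka_k)\in\Gamma$, $\emptyset\ne I\subseteq\{1,\dots,k\}$, and $b$ is arbitrary. Omitting a term amounts to substituting a constant for its variable. We write $\Gamma^\pm=\Gamma\cup-\Gamma$, and we use the same letter for a system and its solution set.

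An instance of *LFE-BIN3* is a system $Ax=b$, $x\ge0$ with 0-1 data and at most three ones in each row of $A$.

**Theorem 2.1** ([15, Theorems 2.1, 2.2, 2.4 and section 2.5]). *From a rational system of linear inequalities $P$, one can construct in nearly linear time an LFE-BIN3 instance $R$ and a linear map $\pi$ such that $\pi(R)\subseteq P$, with equality if $P$ is bounded, and $R=\emptyset$ iff $P=\emptyset$. Moreover, LP reduces in linear time to solving a system of linear inequalities.*

### 2.2. Tame classes

A *dependency* is a vector $z\in\mathbb R^D$ with $\sum_a z_aa=0$. A *circuit* is an inclusion-minimal support $C$ of a nonzero nonnegative dependency. Fix one such rational dependency $z^C$ for each circuit. We use two standard facts: every dependency supported in $C$ is a multiple of $z^C$, and every nonnegative dependency is a nonnegative combination of the vectors $z^C$.

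Each $a\in D$ gives a positive literal $a$ and a negative literal $\bar a$. Each row type gives the *row clause* $(a_1,\dots,a_k)$, with repetitions kept. Each circuit gives the *circuit clause* $(\bar a:a\in C)$.

The class $\Gamma$ is *tame* if there is a map $\beta$ from literals to $\{0,\frac12,1\}$ such that $\beta(a)+\beta(\bar a)=1$ and the sum of $\beta$ over every clause is at most $1$. For finite $\Gamma$, this is a finite check.

### 2.3. Reductions and lower bound

**Theorem 2.2.** *Let $R$ be an LFE-BIN3 instance.*

(a) *If $\Gamma$ is not tame, one can construct in linear time a $\Gamma$-system $Q$ and a linear map $\pi$ with $\pi(Q)=R$.*

(b) *If $\Gamma^\pm$ is not tame, one can construct in linear time a $\Gamma$-system $Q$, an objective $c$, a threshold $t$, and a linear map $\pi$ such that $c^Tx\ge t$ on $Q$ and $\pi(\{x\in Q\mid c^Tx=t\})=R$.*

*Proof.* See section 3. ∎

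**Theorem 2.3.** *If $\Gamma$ is tame, feasibility of $\Gamma$-systems reduces in linear time to feasibility of Horn systems.*

*Proof.* See section 4. ∎

For $n\ge4$, let $\Theta_n$ be a multiset of $O(n^2)$ vectors in $\{-1,1\}^n$, closed under negation, such that any four coordinates of a uniformly random element are independent and uniform. Explicit constructions are known [1]. Define

$$P_n=\{y\in\mathbb R^n\mid\langle\theta,y\rangle\le1\text{ for all }\theta\in\Theta_n\}.$$

We have $\mathbb E_\theta\langle\theta,y\rangle^2=|y|^2$ and $\mathbb E_\theta\langle\theta,y\rangle^4\le3|y|^4$. Hölder's inequality therefore gives

$$|y|\le\sqrt3\,\mathbb E_\theta|\langle\theta,y\rangle|. \tag{2}$$

In particular, $P_n$ is bounded.

**Theorem 2.4.** *There is an absolute constant $C_0$ with the following property. Let $\Gamma$ be tame, and let $Q$ be a $\Gamma$-system with $s$ variables and inequalities in total. If an affine map $\pi$ satisfies $P_n\subseteq\pi(Q)\subseteq\lambda P_n$, then*

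$$\lambda\,\log^{C_0}(s+2)=\Omega\big(\sqrt{n/\log n}\big),$$

*where the implied constant depends only on $D$. The coefficients $c_i$, the right-hand sides, and $\pi$ may be real.*

*Proof.* See sections 5 and 6. ∎

### 2.4. Main results

**Corollary 2.5** (feasible sets). *Every class $\Gamma$ satisfies exactly one of the following.*

(a) *$\Gamma$ is not tame. LP reduces in nearly linear time to solving $\Gamma$-systems. Every polytope given by rational inequalities is a linear image of a $\Gamma$-system constructible in nearly linear time.*

(b) *$\Gamma$ is tame. Its feasibility problem reduces in linear time to Horn feasibility. Every $\Gamma$-system with an affine image between $P_n$ and $n^{1/3}P_n$ has size $2^{n^{\Omega(1)}}$.*

*Proof.* Combine Theorems 2.1, 2.2(a), 2.3, and 2.4. ∎

**Corollary 2.6** (optimal sets). *If $\Gamma^\pm$ is not tame, LP reduces in nearly linear time to optimization over $\Gamma$-systems. Every nonempty polytope given by rational inequalities is then a linear image of the optimal set of such a program, constructible in nearly linear time. If $\Gamma^\pm$ is tame, every such program whose optimal set has an affine image between $P_n$ and $n^{1/3}P_n$ has size $2^{n^{\Omega(1)}}$.*

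*Proof.* The first part follows from Theorems 2.1 and 2.2(b). For the second, an optimal set is a face, and hence a $\Gamma^\pm$-system with at most twice as many inequalities. Apply Theorem 2.4. ∎

**Corollary 2.7** (scalar variables). *Let $d=1$. Then $\Gamma$ is tame iff at least one of the following holds:*

- *every row type has at most one positive coefficient;*
- *every row type has at most one negative coefficient;*
- *every row type has at most two coefficients.*

*The class $\Gamma^\pm$ is tame iff the third condition holds.*

*Proof.* If only one direction occurs, there is no circuit and we give that direction the value $0$. Otherwise, take $D=\{1,-1\}$. The only circuit requires $\beta(1)+\beta(-1)\ge1$, and we may decrease $\beta$ on positive literals until equality holds. The three values of $\beta(1)$ give the three conditions. For $\Gamma^\pm$, each of the first two conditions implies the third. ∎

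## 3. Reductions from LFE-BIN3

Here we prove Theorem 2.2. Regard literals as numbers, with $\bar\ell=-\ell$. A clause $(\ell_1,\dots,\ell_k)$ then gives an inequality $\sum_i c_i\ell_i\ge b$. For a circuit clause, the coefficients are those of $z^C$ and $b=0$.

The *implication graph* has an arc $\bar\ell_i\to\ell_j$ for any two distinct positions $i,j$ of a clause. The next lemma is essentially from [5].

**Lemma 3.1.** *If $\Gamma$ is not tame, some clause has three positions whose literals $\ell_1,\ell_2,\ell_3$ and their negations all lie in one strong component $K$.*

*Proof.* Number the strong components in topological order, and let $o(\ell)$ be the number of the component of $\ell$. Put $\delta(\ell)=o(\ell)-o(\bar\ell)$. For distinct positions of a clause we have $o(\bar\ell_i)\le o(\ell_j)$ and $o(\bar\ell_j)\le o(\ell_i)$, so $\delta(\ell_i)+\delta(\ell_j)\ge0$.

Set $\beta(\ell)=1,\frac12,0$ according as $\delta(\ell)$ is negative, zero, or positive. A clause can have sum greater than $1$ only if three of its positions have $\delta=0$. The two inequalities for $o$ then put their literals in one component. ∎

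*Proof of Theorem 2.2(a).* The component $K$ is closed under negation. It contains an arc from a positive literal $a$ to a negative literal $\bar a'$. Thus $a,a'\in K$ are distinct elements of a circuit $C$.

*Terminals.* A terminal is a variable $x\in\mathbb R^d$ with the constraints $\langle a'',x\rangle\ge0$ for $a''\in C\setminus\{a,a'\}$. Its *value* is $\sigma=z^C_a\langle a,x\rangle$. The number $\sigma^-=z^C_{a'}\langle a',x\rangle$ satisfies $\sigma^-\le-\sigma$. Every real $\sigma$ can be attained with all these constraints tight, and then $\sigma^-=-\sigma$.

*Two inequalities.* Choose walks of positive length from $\ell_1,\ell_2,\ell_3$ to $a$. Introduce a scalar for each occurrence of a literal on these walks. Impose the inequality of the clause from Lemma 3.1, restricted to the three starting scalars. For each arc, impose the inequality of its clause, restricted to the two scalars at its ends. Take all right-hand sides to be zero. Identify the three final scalars with the numbers $\langle a,x\rangle$ of three terminals.

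An arc $\ell\to\ell'$ says that $\ell$ is at most a positive multiple of $\ell'$. Eliminating the nonfinal scalars therefore leaves $\sum_i\alpha_i\sigma_i\ge0$, with positive rational constants $\alpha_i$. The last arc of each walk comes from a row clause, so we may change its right-hand side or omit its terminal. Repeating the construction with walks to $a'$, we obtain

$$\sum_{i\in I}\alpha_i\sigma_i\ge b\qquad\text{and}\qquad\sum_{i\in I}\alpha_i'\sigma_i\le b, \tag{3}$$

for any $b$ and any nonempty $I\subseteq\{1,2,3\}$, where $\alpha_i'>0$. The second construction bounds $\sum_i\alpha_i'\sigma_i^-$ from below. This suffices because $\sigma_i^-\le-\sigma_i$ and equality is attainable.

These gadgets can be written as $\Gamma$-systems. Each nonfinal scalar occurs in exactly one row inequality and one circuit inequality. For each circuit inequality, create a new vector variable and replace the scalars by its inner products with the corresponding directions (negated for negative literals). Constrain its inner products with the other directions of that circuit to be nonnegative. This implies the circuit inequality. Conversely, any scalars that make the circuit inequality tight can be realized with all the new constraints tight.

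Given terminal values satisfying an inequality in (3), we can make every constraint of its gadget tight, except possibly the last arc of one walk. If the inequality in (3) is tight, so is that arc.

*Equations.* From (3) we have $\sigma'\ge-p\sigma$ and $\sigma'\le-q\sigma$, where $p=\alpha_1/\alpha_2$ and $q=\alpha_1'/\alpha_2'$. Using two further terminals, consider

$$\sigma'\ge-p\sigma,\qquad\sigma'\le-qy,\qquad y\ge-pz,\qquad\sigma\le-qz.$$

This system is solvable in $y,z$ iff $\sigma'=-p\sigma$, and then all four inequalities can be made tight. Apply the first inequality of (3) to the $\sigma_i$ with right-hand side $b$, and to the $-p\sigma_i$ with right-hand side $-pb$. This expresses $\sum_{i\in I}\alpha_i\sigma_i=b$.

In particular, we can multiply a value by $-\alpha_i/\alpha_j$ for $i\ne j$. Since

$$(-\alpha_1/\alpha_2)(-\alpha_2/\alpha_3)(-\alpha_3/\alpha_1)=-1,$$

we can also multiply by $-1$, and hence by $\alpha_1/\alpha_j$. Rescaling the arguments now gives $\sum_{i\in I}\sigma_i=b$. Finally, $\sigma\ge0$ is a one-term $\Gamma$-inequality. Each constraint of $R$ thus has a gadget of constant size, and $\pi$ reads the values of the terminals. ∎

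*Proof of Theorem 2.2(b).* Apply the construction to $\Gamma^\pm$. Either $\sigma\ge0$ or $\sigma\le0$ is a $\Gamma$-inequality. In the latter case, encode $-R$ and negate $\pi$.

Every solution of $R$ has a preimage at which all inequalities other than these sign constraints are tight. We may therefore replace those inequalities by equations. Orient each equation as a $\Gamma$-inequality. Let $c^Tx$ be the sum of their left-hand sides and $t$ the sum of their right-hand sides. ∎

## 4. Reduction to Horn systems

Here we prove Theorem 2.3. The doubling of variables extends that of [12].

Given a $\Gamma$-system, replace each $\langle a,x_v\rangle$ by a scalar $t_{v,a}$. Add the inequalities $-\langle z^C,t_v\rangle\ge0$ for all $v$ and all circuits $C$. A solution $x$ gives a solution $t$. Conversely, given a solution $t$, Farkas' lemma yields $x_v$ with $\langle a,x_v\rangle\ge t_{v,a}$ for all $a$, and these vectors satisfy (1).

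Each left-hand side now has the form $\Lambda(t)=\sum_i c_i\ell_i(t)$. Here the $\ell_i$ are signed variables $\pm t_{v,a}$, which inherit values of $\beta$ from their literals. Put $\beta_i=\beta(\ell_i)$ and $\beta_0=1-\sum_{i\ge1}\beta_i\ge0$.

Introduce a variable $h_\ell$ for each signed variable $\ell$, and define

$$H_i(h)=c_ih_{\ell_i}-\sum_{j\ne i}c_jh_{\bar\ell_j}\quad(i\ge1),\qquad H_0(h)=-\sum_jc_jh_{\bar\ell_j}.$$

Define linear maps $\iota$ and $\tau$ by

$$(\iota t)_\ell=\ell(t),\qquad \ell(\tau h)=\beta(\ell)h_\ell-\beta(\bar\ell)h_{\bar\ell}.$$

Comparing coefficients gives

$$\tau\iota t=t,\qquad H_i(\iota t)=\Lambda(t),\qquad\sum_{i\ge0}\beta_iH_i(h)=\Lambda(\tau h). \tag{4}$$

Replace $\Lambda(t)\ge b$ by the inequalities $H_i(h)\ge b$ with $\beta_i>0$. There are at most two of them, and they are Horn. By (4), $\iota$ and $\tau$ map solutions to solutions. ∎

## 5. A decomposition theorem for Horn forms

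A *balanced Horn family* on $[N]=\{1,\dots,N\}$ is a finite family of linear forms

$$\Delta_ex=a_ex_{i(e)}-\sum_ja_{ej}x_j,\qquad a_e,a_{ej}\ge0,\qquad\sum_e\Delta_e=0.$$

For a function $w$ from $[N]$ to a normed space, put $\|w\|=\sum_e|\Delta_ew|$. For Euclidean-valued $w$, put

$$\nu(w)=\inf\Big\{\sum_m|u_m|\,\|F_m\|\ \Big|\ w_j=\sum_mF_m(j)\,u_m\text{ for all }j\Big\},$$

where the sums are finite, the $u_m$ are vectors, and the $F_m$ are scalar functions. Both quantities are seminorms. Expansion in an orthonormal basis shows that

$$\nu(w)\le t\|w\|\quad\text{if the values of $w$ lie in a subspace of dimension $t$.} \tag{5}$$

Assume $N\ge8$, and set $L=\lceil\log_2N\rceil$ and $\eta=1/(16L)$. We write $X\lesssim Y$ if $X\le L^{O(1)}Y$ with an absolute exponent.

**Theorem 5.1.** *For every balanced Horn family and every $w\colon[N]\to\mathbb R^n$, we have $\nu(w)\lesssim\|w\|$.*

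When every form is a multiple of some $x_i-x_j$, this follows from tree embeddings [9]. General Horn forms also measure second differences, so piecewise constant approximations do not suffice. We instead approximate $w$ on $L$ levels by local projections onto subspaces of dimension $\lesssim1$. The projections are glued by partitions of unity, in the manner of Whitney's extension theorem.

### 5.1. Linearization and lifting

Put $\kappa_{ij}=\sum_{e:\,i(e)=i}a_{ej}$. The Horn property and balance enter only through the following lemma.

**Lemma 5.2.** *Let $V,z$ be functions on $[N]$, and let $T_i$ be linear maps of norm at most $B$ with $T_iV_i=z_i$. Put $R=\sum_{i,j}\kappa_{ij}|z_j-T_iV_j|$. Then $\|z\|\le B\|V\|+R$. If $z$ is scalar and the differences $z_j-T_iV_j$ are all nonnegative or all nonpositive, then $R\le B\|V\|$.*

*Proof.* We have $\Delta_ez=T_{i(e)}\Delta_eV-\sum_ja_{ej}(z_j-T_{i(e)}V_j)$. The first claim follows by the triangle inequality. For the second, sum this identity over $e$, which makes the left-hand side vanish. ∎

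In the rest of this section, expectations refer to a standard Gaussian vector $g\in\mathbb R^n$. A *density* is a function $p(g)\ge0$ with $\mathbb Ep=1$. We write $\mathbb E_pX=\mathbb E[pX]$. We may assume $w\ne0$.

**Lemma 5.3.** *There are a random vector $G=(\psi(g),1,-g)$ and a function $W\colon[N]\to\mathbb R^{n+2}$, whose last $n$ coordinates are $w$, such that:*

(a) *each $X_j=\langle G,W_j\rangle$ is nonnegative and $\Pr(X_j=0)\ge1/N$;*

(b) *$\mathbb E\big[f\,|\langle G,V\rangle|\big]\lesssim|V|$ whenever $0\le f\le2N$ and $\mathbb Ef\le1$;*

(c) *$\|W\|\lesssim\|w\|$.*

*Proof.* Let $U$ be the set of the unit vectors $u_j=w_j/|w_j|$ with $w_j\ne0$. For $\varphi\in\mathbb R^U$, put $\psi(g)=\max_{u\in U}(\langle g,u\rangle-\varphi_u)$. As in [2], minimize the convex function $\mathbb E\psi+|U|^{-1}\sum_u\varphi_u$. It is unchanged by adding a constant to $\varphi$, and it is coercive on $\{\min_u\varphi_u=0\}$. Take a minimizer in this set. Ties have probability zero, so stationarity says that each $u$ attains the maximum with probability $1/|U|$.

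Let $W_j=(|w_j|,b_j,w_j)$ with $b_j=|w_j|\varphi_{u_j}$, and let $W_j=0$ if $w_j=0$. This gives (a).

We have $|\psi(g)|\le\max_u|\langle g,u\rangle|$. Thus $|\langle G,V\rangle|\le|V|(1+2Y)$, where $Y$ is the largest absolute value of at most $N+1$ standard Gaussians. Now $\mathbb E[fY]\le t+2N\,\mathbb E(Y-t)_+$, and taking $t=4L$ proves (b).

For (c), we have $|w_j|\ge\langle u_i,w_j\rangle$, where $u_i=0$ if $w_i=0$. By (a), we also have

$$b_j\ge\mathbb E\big[\langle g,w_j\rangle-|w_j|\psi(g)\ \big|\ X_i=0\big].$$

Both inequalities are tight for $j=i$. Apply Lemma 5.2 first to $|w|$ and then, using (b), to $b$. ∎

### 5.2. Exceptional subspaces

For a density $p$, define the seminorm

$$S_p(V)=\mathbb E_p\big|\langle G,V\rangle-\mathbb E_p\langle G,V\rangle\big|.$$

**Lemma 5.4.** *For every density $\mu\le N$ there is a subspace $E\subseteq\mathbb R^{n+2}$ of dimension $\lesssim1$ such that*

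$$\operatorname{dist}(V,E)\lesssim S_p(V)$$

*for all $V$ and all densities $p\le N$ with $\mathbb E\min(p,\mu)\ge\eta$.*

*Proof.* Put $m=L+2$ and $q=4m/\eta$. If $n+2<q$, take the whole space. Otherwise, let $\mathcal V$ be the set of all $V$ with $\Pr_\mu(|\langle G,V\rangle|\le1)\ge\eta/2$. We claim that $\mathcal V$ lies within distance $q^5$ of a subspace of dimension $q-1$.

Suppose not. By compactness of the Grassmannian, this already fails for a finite subset of $\mathcal V$. Choose $V_1,\dots,V_q$ in that subset spanning a parallelepiped of maximum volume. Each $V_t$ has distance more than $q^5$ from the span of the others, since otherwise an exchange would increase the volume. Hence

$$\Big|\sum_t\alpha_tV_t\Big|\ge q^5\max_t|\alpha_t|\ge q^{9/2}|\alpha|. \tag{6}$$

Under $\mu$, the expected number of $t$ with $|\langle G,V_t\rangle|\le1$ is at least $2m$. So this number is at least $m$ with probability at least $1/q$. For some set $I$ of $m$ indices, the event that $|\langle G,V_t\rangle|\le1$ for all $t\in I$ therefore has $\mu$-probability at least $q^{-m-1}$. Its Gaussian probability is at least $q^{-m-1}/N\ge q^{-3L}$.

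Choose an $L$-dimensional space of vectors $\alpha\in\mathbb R^I$ for which the first two coordinates of $\sum_t\alpha_tV_t$ vanish. The projection of $(\langle G,V_t\rangle)_{t\in I}$ onto this space is Gaussian. By (6), its standard deviation is at least $q^{9/2}$ in every direction. On the event above, its norm is at most $\sqrt q$. The Gaussian density bound shows that this has probability at most $q^{-4L}$, a contradiction.

Let $E$ be spanned by the subspace from the claim and the second coordinate vector $e_2$. Given $V$ and $p$, put $V'=V-(\mathbb E_p\langle G,V\rangle)e_2$. For $t>2S_p(V)/\eta$, Markov's inequality gives $\Pr_p(|\langle G,V'\rangle|>t)\le\eta/2$. Since $\mathbb E\min(p,\mu)\ge\eta$, it follows that $V'/t\in\mathcal V$. Thus $\operatorname{dist}(V,E)\le q^5t$. ∎

### 5.3. Levels

For $r>0$, let $Z_j(r)=\mathbb Ee^{-X_j/r}$, and let $Z_j(0)=\Pr(X_j=0)$. This function is continuous and nondecreasing, is at least $1/N$, and tends to $1$. Let $\varepsilon>0$ and put $M=\|w\|+\varepsilon\|\mathbf 1\|$.

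**Lemma 5.5.** *For all sufficiently small $\varepsilon$, there are functions $r^1\ge\dots\ge r^L=\varepsilon$ on $[N]$, with $\|r^k\|\lesssim M$, such that the densities*

$$p^0_j=1,\qquad p_j^k=e^{-X_j/r_j^k}/Z_j(r_j^k)\le N\quad(1\le k\le L)$$

*satisfy $p_j^k\ge2\eta\,p_j^{k+1}$ for $0\le k<L$.*

*Proof.* Put

$$\rho_j^k=\max_{r\ge0}\,r\big(1-2^kZ_j(r)\big),\qquad r^k=\rho^k+\varepsilon.$$

The functions $\rho^k$ are nonincreasing in $k$, and $\rho^L=0$.

If $\rho_i^k>0$ is attained at $r_*$, let $f=2^ke^{-X_i/r_*}$. Then $\mathbb Ef<1$, and stationarity gives $\mathbb E[f(1+X_i/r_*)]=1$. The tangent inequality

$$e^{-X_j/r}\ge e^{-X_i/r_*}(1+X_i/r_*-X_j/r)$$

yields $\rho_j^k\le\mathbb E[fX_j]$, with equality for $j=i$. If $\rho_i^k=0$, then $Z_i(0)\ge2^{-k}$. In that case the same conclusion holds for $f=\mathbf 1_{X_i=0}/Z_i(0)\le2^k$, because $r(1-e^{-X_j/r})\le X_j$. Lemmas 5.2 and 5.3 now give $\|\rho^k\|\lesssim\|w\|$.

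If $\rho_j^k>0$, it is at most its maximizer, so $Z_j(\rho_j^k)<2^{-k}$. We claim that always $Z_j(\rho_j^k)\ge2^{-k}/(3L)$. This is clear if $Z_j(0)\ge2^{-k}/L$. Otherwise, choose $r$ with $Z_j(r)=2^{-k}/L$. Then $\rho_j^k\ge(1-1/L)r$, and Jensen's inequality gives

$$Z_j(\rho_j^k)\ge Z_j(r)^{L/(L-1)}\ge Z_j(r)\,N^{-1/(L-1)}\ge Z_j(r)/3.$$

Consequently, $Z_j(\rho_j^1)$ and all ratios $Z_j(\rho_j^{k+1})/Z_j(\rho_j^k)$ are at least $1/(6L)$. (The ratio equals $1$ if $\rho_j^k=0$.) For small $\varepsilon$, they remain at least $2\eta$ when $\rho$ is replaced by $r$. The inequalities between the densities follow because $X_j\ge0$. ∎

Fix a level $k\ge1$ and omit it from the notation. Write $S_i=S_{p_i}$ and

$$K_{ij}=\mathbb E_{p_i}\ln(p_i/p_j)\ge0,\qquad V_{ij}=W_j-(r_j/r_i)W_i.$$

**Lemma 5.6.** *We have*

$$S_i(V)\lesssim|V|,\qquad S_i(W_i)\lesssim r_i,\qquad S_i(V_{ij})\lesssim r_j\big(K_{ij}+\sqrt{K_{ij}}\big), \tag{7}$$

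$$\sum_{i,j}\kappa_{ij}\,r_jK_{ij}\lesssim M. \tag{8}$$

*Proof.* The first bound follows from Lemma 5.3(b). The number

$$J_i=\mathbb E_{p_i}\ln p_i=-\mathbb E_{p_i}X_i/r_i-\ln Z_i(r_i)$$

lies in $[0,\ln N]$. Hence $\mathbb E_{p_i}X_i\le r_i\ln N$, which gives the second bound.

For $h=\ln(p_j/p_i)$, we have

$$\mathbb E_{p_i}(e^h-1-h)=K_{ij},\qquad\langle G,V_{ij}\rangle-\mathbb E_{p_i}\langle G,V_{ij}\rangle=-r_j(h+K_{ij}). \tag{9}$$

Since $e^h-1-h\ge\frac13\min(h^2,|h|)$, we get $\mathbb E_{p_i}|h|=O(K_{ij}+\sqrt{K_{ij}})$. This proves the third bound.

For (8), apply Lemma 5.2 to $z_j=r_j\ln Z_j(r_j)$, with arguments $(r_j,W_j)$ and maps $T_i(r,V)=-\mathbb E_{p_i}\langle G,V\rangle-rJ_i$. These maps have norm $\lesssim1$, and $z_j-T_i(r_j,W_j)=r_jK_{ij}$. ∎

### 5.4. Partitions of unity

We continue to work on a fixed level $k\ge1$.

**Lemma 5.7.** *There are probability vectors $\omega_j\in\mathbb R^N$ and linear maps $\partial_i\colon\mathbb R^{n+2}\to\mathbb R^N$ such that:*

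(a) *$\omega_j(c)>0$ implies $\mathbb E|p_j-p_c|\le\eta$;*

(b) *$\partial_iV$ is supported in the support of $\omega_i$, and $|\partial_iV|_1\lesssim S_i(V)$;*

(c) *if $K_{ij}\le1$, then $|\omega_j-\omega_i-\partial_iV_{ij}/r_j|_1\lesssim K_{ij}$.*

*Proof.* For $c\in[N]$, put

$$t_j(c)=1-\frac8{\eta^2}\Big(\frac12-\mathbb E\frac{p_cp_j}{p_c+p_j}\Big).$$

The expression in parentheses equals $\frac14\mathbb E[(p_c-p_j)^2/(p_c+p_j)]$. By Cauchy–Schwarz, it is at least $\frac18(\mathbb E|p_c-p_j|)^2$. In particular, $t_j(j)=1$, and $t_j(c)>0$ implies the bound in (a). Define

$$\omega_j=\Psi(t_j),\qquad\Psi(t)(c)=\frac{t(c)_+^L}{\sum_{c'}t(c')_+^L}.$$

Where $\max_ct(c)\ge\frac12$, Hölder's inequality and $N^{1/L}\le2$ give

$$\sum_ct(c)_+^{L-m}\le4^m\sum_ct(c)_+^L\qquad(m=1,2).$$

On this region, the first two derivatives of $\Psi$, as a map from $\ell_\infty$ to $\ell_1$, thus have norms $O(L)$ and $O(L^2)$. Therefore

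$$|\omega_j-\omega_i-\Psi'(t_i)(t_j-t_i)|_1\lesssim|t_j-t_i|_\infty^2. \tag{10}$$

Indeed, if $|t_j-t_i|_\infty\le\frac12$, the segment between the two points stays in the region. Otherwise, (10) follows from the triangle inequality.

Next, let $f_c(h)=p_cp_ie^h/(p_c+p_ie^h)$. Differentiation shows that $|f_c'(h)|$ and $|f_c''(h)|$ are at most $p_ie^h$. Hence

$$|f_c(h)-f_c(0)-f_c'(0)h|\le p_i(e^h-1-h).$$

Define a linear map $B_i$ by

$$(B_iV)(c)=-\frac8{\eta^2}\,\mathbb E\Big[f_c'(0)\big(\langle G,V\rangle-\mathbb E_{p_i}\langle G,V\rangle\big)\Big].$$

Then $|B_iV|_\infty\lesssim S_i(V)$. Substituting $h=\ln(p_j/p_i)$ and using (9), we get

$$|t_j-t_i-B_iV_{ij}/r_j|_\infty\lesssim K_{ij}.$$

Set $\partial_i=\Psi'(t_i)B_i$, which satisfies (b). If $K_{ij}\le1$, then (7) gives $|t_j-t_i|_\infty\lesssim\sqrt{K_{ij}}$, and (c) follows from (10). ∎

### 5.5. Proof of Theorem 5.1

Let $E_c^k$ be the subspace that Lemma 5.4 gives for $\mu=p_c^k$, and let $\mathcal P_c^k$ be the orthogonal projection onto it. On level $0$, use a single label $c$, with density $1$ and $\omega_j^0(c)=1$. Put

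$$Y_j^k=\sum_c\omega_j^k(c)\,\mathcal P_c^kW_j.$$

By (5), $\nu(Y^0)\lesssim M$. By Lemma 5.4, Lemma 5.7(a), and (7), we have $|W_j-Y_j^L|\lesssim\varepsilon$. Hence $\nu(W-Y^L)\to0$ as $\varepsilon\to0$. Since $\nu(w)\le\nu(W)$, it remains to prove

$$\nu(Y^{k+1}-Y^k)\lesssim M\qquad(0\le k<L). \tag{11}$$

For a pair of labels $\gamma=(c,c')$, put

$$\Omega_j(\gamma)=\omega_j^k(c)\,\omega_j^{k+1}(c'),\qquad A_\gamma=\mathcal P_{c'}^{k+1}-\mathcal P_c^k.$$

For an array $\alpha$ indexed by pairs, write $\alpha\circ V=(\alpha(\gamma)A_\gamma V)_\gamma$, normed by the sum of the Euclidean norms of its components. Let $z_j=\Omega_j\circ W_j$. The components of $z$ sum to $Y^{k+1}-Y^k$, and each takes values in a subspace $E_c^k+E_{c'}^{k+1}$ of dimension $\lesssim1$. By (5), it suffices to show $\|z\|\lesssim M$.

Below, $b$ ranges over $\{k,k+1\}\setminus\{0\}$. By Lemma 5.5, $\mathbb E\min(p_i^k,p_i^{k+1})\ge2\eta$. If $\Omega_i(c,c')>0$, Lemma 5.7(a) then shows that $\mathbb E\min(p_i^b,\mu)\ge\eta$ for both $\mu=p_c^k$ and $\mu=p_{c'}^{k+1}$. Lemma 5.4 and (7) give

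$$|A_\gamma V|\lesssim S_i^b(V),\qquad|A_\gamma W_i|\lesssim r_i^{k+1}\le r_i^b\qquad\text{whenever }\Omega_i(\gamma)>0. \tag{12}$$

Put $\tilde\partial_i^kV=(\partial_i^kV)\otimes\omega_i^{k+1}$ and $\tilde\partial_i^{k+1}V=\omega_i^k\otimes(\partial_i^{k+1}V)$. These arrays are supported in the support of $\Omega_i$. We apply Lemma 5.2 with arguments $((r_j^b)_b,W_j)$ and maps

$$T_i\big((r^b)_b,V\big)=\Omega_i\circ V+\sum_b\tilde\partial_i^b\Big(V-\frac{r^b}{r_i^b}W_i\Big)\circ\frac{W_i}{r_i^b}.$$

The map $T_i$ sends the $i$th argument to $z_i$. Its norm is $\lesssim1$ by (7), (12), and Lemma 5.7(b).

Fix $i,j$, and write $K_b=K_{ij}^b$ and $\delta_b=\tilde\partial_i^bV_{ij}^b/r_j^b$. Then $|\delta_b|_1\lesssim K_b+\sqrt{K_b}$, and the remainder in Lemma 5.2 is

$$(\Omega_j-\Omega_i)\circ W_j-\sum_b\delta_b\circ\frac{r_j^b}{r_i^b}W_i. \tag{13}$$

We show that its norm is $\lesssim\sum_br_j^bK_b$.

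If $K_b>1$, the $b$th term of the sum has norm $\lesssim r_j^bK_b$ by (12). If $K_b\le1$, write that term as $\delta_b\circ W_j-\delta_b\circ V_{ij}^b$. The second part has norm $\lesssim\sqrt{K_b}\cdot r_j^b\sqrt{K_b}$ by (7) and (12). What remains of (13) is $\alpha\circ W_j$, where

$$\alpha=\Omega_j-\Omega_i-\sum_{b:\,K_b\le1}\delta_b.$$

We have $|\alpha|_1\lesssim\min(1,\sum_bK_b)$. This is immediate if some $K_b>1$. Otherwise, it follows from Lemma 5.7(c) by expanding the tensor product. The cross term has norm $\lesssim\sqrt{K_kK_{k+1}}$, and is absent for $k=0$.

On the support of $\alpha$, we have $|A_\gamma W_j|\lesssim r_j^{k+1}(1+K_{k+1})$. If $\Omega_j(\gamma)>0$, this is (12) applied to $j$. If $\Omega_i(\gamma)>0$, it follows from (7), (12), and

$$W_j=V_{ij}^{k+1}+(r_j^{k+1}/r_i^{k+1})W_i.$$

Multiplying the two bounds gives $|\alpha\circ W_j|\lesssim r_j^{k+1}\sum_bK_b\le\sum_br_j^bK_b$, as required.

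Lemma 5.2 and (8) now yield $\|z\|\lesssim M$. This proves (11). Summing over the $L$ levels and letting $\varepsilon\to0$ proves the theorem. ∎

## 6. Lower bound for tame classes

To use Theorem 5.1 for vector variables, we need a linear way to recover a vector from approximate values of its inner products.

**Lemma 6.1.** *Let $F\in\mathbb R^D$ be a nonnegative dependency. There are numbers $y_C\ge0$ with $F=\sum_Cy_Cz^C$ and a linear map $\xi\colon\mathbb R^D\to\mathbb R^d$ such that, for all $t$,*

$$\sum_aF_a\,|\langle a,\xi(t)\rangle-t_a|\le O(1)\sum_Cy_C\,|\langle z^C,t\rangle|.$$

*The implied constant depends only on $D$.*

*Proof.* Let $m$ be the number of circuits. If $m=0$, then $F=0$. Otherwise, put $m_C=\min_{a\in C}F_a/z_a^C$. The vector $F-\frac1m\sum_Cm_Cz^C$ is a nonnegative dependency, so we can choose the decomposition with $y_C\ge m_C/m$.

Choose a basis $B\subseteq D$ of the span of $D$ greedily, in order of decreasing $F_a$. Let $\xi$ satisfy $\langle a,\xi(t)\rangle=t_a$ for $a\in B$. For $a\notin B$, we have $\langle a,\xi(t)\rangle-t_a=\langle z,t\rangle$, where $z$ is a dependency supported on directions $a'$ with $F_{a'}\ge F_a$.

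Assume $F_a>0$. Each such $a'$ lies in a circuit with $y_C=\Omega(F_a)$. Let $D'$ be the union of these circuits. Then $F=\Omega(F_a)$ on $D'$, so every circuit in $D'$ has $y_C\ge m_C/m=\Omega(F_a)$.

The set $D'$ supports a dependency that is positive on all of $D'$. Thus $z$ is a difference of two nonnegative dependencies supported in $D'$, and hence a linear combination of the $z^C$ with $C\subseteq D'$. There are finitely many possible pairs $(z,D')$, so the coefficients can be taken to be $O(1)$. Summing over $a$ finishes the proof. ∎

*Proof of Theorem 2.4.* Write $Q=\{x\mid\Lambda_e(x)\ge b_e\text{ for all }e\}$, and let $\Pi$ be the linear part of $\pi$.

*A seminorm that bounds $\Pi$.* As in [17], Farkas' lemma gives, for each $\theta\in\Theta_n$, nonnegative multipliers with

$$\lambda-\langle\theta,\pi(x)\rangle=f_0(\theta)+\sum_ef_e(\theta)\big(\Lambda_e(x)-b_e\big)\qquad\text{for all }x.$$

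Put $f_e=\mathbb E_\theta f_e(\theta)$ and $[x]=\sum_ef_e|\Lambda_e(x)|$. Using $\mathbb E_\theta\theta=0$ and (2), we obtain

$$\sum_ef_e\Lambda_e=0,\qquad\sum_ef_e\big(\Lambda_e(x)-b_e\big)\le\lambda,\qquad|\Pi x|\le\sqrt3\,[x]. \tag{14}$$

*A balanced Horn family.* Express the forms $\Lambda_e$ in the scalars $t_{v,a}$ of section 4, and let $F_{v,a}$ be the coefficient of $t_{v,a}$ in $\sum_ef_e\Lambda_e$. By (14), each $F_v$ is a nonnegative dependency. Let $y_{v,C}$ and $\xi_v$ be given by Lemma 6.1.

The forms $f_e\Lambda_e(t)$ and $-y_{v,C}\langle z^C,t_v\rangle$ sum to zero identically in $t$. Replace each of them by its forms $\beta_iH_i$. By (4), this is a balanced Horn family on $N=O(s)$ variables. Add unused variables if necessary so that $N\ge8$.

Let $\Phi x=\iota t$ with $t_{v,a}=\langle a,x_v\rangle$, and let $\Xi h=(\xi_v((\tau h)_v))_v$. By (4) and Lemma 6.1, we have $[\Xi h]=O(\|h\|)$ and $[\Xi\Phi x-x]=0$. By (14), the map $\Pi'=\Pi\,\Xi$ therefore satisfies

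$$\Pi'\Phi=\Pi,\qquad|\Pi'h|=O(\|h\|). \tag{15}$$

*Testing in a random direction.* Let $\sigma$ be uniform in $\{-1,1\}^n$. We use the standard bound $\mathbb E\max_{i\le m}\langle u_i,\sigma\rangle\le\sqrt{2\ln m}$ for unit vectors $u_i$. The point $\sigma/\max_\theta\langle\theta,\sigma\rangle$ lies in $P_n$. Choose a preimage $x(\sigma)\in Q$. By Jensen's inequality,

$$\mathbb E\langle\sigma,\Pi x(\sigma)\rangle=\mathbb E\frac n{\max_\theta\langle\theta,\sigma\rangle}\ge\sqrt{\frac n{2\ln|\Theta_n|}}. \tag{16}$$

Define $w_j=\mathbb E[(\Phi x(\sigma))_j\,\sigma]$ and $s_e(\sigma)=f_e(\Lambda_e(x(\sigma))-b_e)\ge0$. We estimate the linear Fourier coefficients of these slack functions, in the spirit of [6]. The circuit forms vanish on the image of $\Phi$. So by (4) and (14), for suitable unit vectors $u_e$,

$$\|w\|=\sum_e\big|\mathbb E[s_e(\sigma)\,\sigma]\big|=\mathbb E\sum_es_e(\sigma)\langle u_e,\sigma\rangle\le\lambda\,\mathbb E\max_e|\langle u_e,\sigma\rangle|\le\lambda\sqrt{2\ln(2s)}.$$

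For any decomposition $w_j=\sum_mh_m(j)\,v_m$, (15) gives

$$\mathbb E\langle\sigma,\Pi x(\sigma)\rangle=\sum_m\langle v_m,\Pi'h_m\rangle\le O(1)\sum_m|v_m|\,\|h_m\|.$$

Hence the left-hand side of (16) is $O(\nu(w))$. By Theorem 5.1, this is $O(\lambda\log^{C_0}(s+2))$ for an absolute constant $C_0$. ∎

## 7. Comments

### 7.1. Feasible sets versus optimal sets

Corollaries 2.5 and 2.6 divide the classes into three kinds. The row types $(1,1)$ and $(1,-1)$ together express $P_n$ compactly by neither feasible nor optimal sets. The covering row type $(1,1,1)$ does so by optimal sets only. Adding $(-1,-1)$ to it makes feasible sets sufficient. For covering and packing constraints, the difference between the weak and strong reductions of [15] is thus an exponential difference in size.

### 7.2. Vector variables

For $d\ge2$, two variables per inequality no longer guarantee tameness. Consider the constraints $\langle a,x_u-x_v\rangle\ge b$ in the plane, with $a\in\{e_1,e_2,-e_1-e_2\}$. The row clauses bound the sum of $\beta$ over the six directions by $3$. The two circuits $\pm\{e_1,e_2,-e_1-e_2\}$ force this sum to be at least $4$. So general LP reduces in nearly linear time to difference constraints in three directions of the plane, whereas two directions give two independent shortest path problems.

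### 7.3. Limits of the results

Theorem 2.4 bounds the size of formulations. It gives no lower bound on running time, and it does not exclude reductions that recover solutions by nonlinear maps. Its order is right up to the power of $n$ in the exponent: $P_n$ has at most $2^{O(n\log n)}$ vertices, so it is an affine image of a system of that many difference constraints and bounds. We have not optimized $C_0$.

Theorem 2.2 relies on the freedom to choose right-hand sides and omit terms. Classes that restrict these choices, or restrict how the constraints are connected, are not classified here. Theorems 2.3 and 2.4 still apply to every subclass of a tame class.
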